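# Adaptive Batch Sizes under Constraint Violations: An Information Gain Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel quadrature is a convenient way to choose a batch of queries, but under unknown constraints some queries are lost. The guarantee of Adachi et al. (2024) pays for these losses with an error term proportional to the violation rate, which no batch size reduces. We show that, when violations are independent, reweighting the surviving queries confines this term to a small set of irreplaceable candidates. If every candidate is feasible with probability at least $p$, one batch of $O((1+\gamma(\epsilon))/p)$ points comes within $\epsilon$ of every range-restricted rule that has tested the entire pool. Here $\gamma$ is a log-determinant of the kernel. The weights are nonnegative, and no expected reward is lost. For violation rates bounded away from zero, this batch size is minimax optimal up to an absolute constant, for every eigenvalue sequence. A weaker comparison holds under arbitrary dependence.

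## 1 Introduction

Batch active learning and batch Bayesian optimization select several queries before seeing any answer. One approach treats the batch as a quadrature rule for a weighted pool of candidates. The user specifies a precision, and the batch size follows from it.

Unknown constraints complicate this approach. An infeasible candidate returns no value, and querying it again does not help. Proposition 1 of Adachi et al. (2024) bounds the resulting integration error by a kernel approximation term plus a violation term. The optimal approximation term for positive weights without violations has since been found by Neumayer et al. (2026). The violation term, however, stays constant as the batch grows, so it eventually dominates.

We address that term. We choose the batch with violations in mind and recompute its weights after seeing which queries survived.

**Contributions**

1. **Oracle inequality.** A small batch competes, in both error and reward, with rules that know the feasibility of every candidate (Theorem 1).
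2. **Violation term.** For $n$ queries from $N$ equally weighted candidates of equal risk, the violation term shrinks by a factor of at least $N/(2n)$ (Corollary 2).
3. **Optimal batch size.** A matching lower bound holds for every spectrum, even for signed weights (Theorem 3).
4. **Assumptions.** We treat dependent violations (Theorem 4) and show that our assumptions cannot simply be dropped (Proposition 5).

## 2 Background

**Kernel quadrature.** The pool consists of points $x_1,\dots,x_N$ with weights $\mu_i>0$ summing to one. Let $K$ be a kernel, $\phi_i=K(\cdot,x_i)$ and $K_{\max}=\max_i\|\phi_i\|$, with norms taken in the reproducing kernel Hilbert space (RKHS). For $u\in\mathbb R^N$, write $u(f)=\sum_i u_if(x_i)$ and $u(\phi)=\sum_i u_i\phi_i$. The worst-case error is

$$\operatorname{wce}(u)=\sup_{\|f\|\le1}|u(f)-\mu(f)|=\|(u-\mu)(\phi)\|.$$

**The existing guarantee.** Suppose $x_i$ is feasible with probability $q_i=q(x_i)$. Let $g$ be a real reward function and $\epsilon_{\rm vio}=\sum_i\mu_i(1-q_i)$. Adachi et al. (2024) obtain convex weights from a linear program and delete the infeasible points. The remaining weights $u$ satisfy

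$$\mathbb E\,u(g)\ge\mu(gq),\qquad \mathbb E|u(f)-\mu(f)|\le(\epsilon_{\rm vio}K_{\max}+2\epsilon_{\rm nys}+\epsilon_{\rm LP})\|f\|,\tag{1}$$

where $\epsilon_{\rm nys}$ is the Nyström error and $\epsilon_{\rm LP}$ is the tolerance of the program.

**Information gain.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $T=\sum_i\mu_i\phi_i\otimes\phi_i$, and define

$$\gamma(\epsilon)=\log\det(I+T/\epsilon^2)=\sum_j\log(1+\sigma_j/\epsilon^2).$$

This is twice the information gain (Srinivas et al., 2010) from observing a Gaussian process with kernel $K$ at every $x_i$, with noise variance $\epsilon^2/\mu_i$. We repeatedly use $\log(1+ct)\le c\log(1+t)$ for $c\ge1$ and $t\ge0$.

## 3 Batch Quadrature under Constraint Violations

### 3.1 Problem Setting

**Batches.** Let $Z_i\in\{0,1\}$ indicate that $x_i$ is feasible, so $\mathbb EZ_i=q_i$. A batch is a set $S\subset\{1,\dots,N\}$. A *reweighting* of $S$ is a vector $u\ge0$ that is determined by $S$ and $(Z_i)_{i\in S}$ and is supported on $\{i\in S:Z_i=1\}$.

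**Oracles.** Fix $\kappa\ge1$ and reference weights $\rho_i>0$ with $q_i\rho_i\le\mu_i$. A *$\kappa$-oracle* is any function $\nu$ of the whole vector $Z$ such that

$$\kappa^{-1}\rho_iZ_i\le\nu_i\le\kappa\rho_iZ_i\qquad\text{for all }i.$$

An oracle has no limit on its batch size. Two examples with $\kappa=1$ are the deletion oracle $\nu_i=\mu_iZ_i$ and the inverse-probability oracle $\nu_i=\mu_iZ_i/q_i$. For $\kappa>1$, an oracle can optimize any combination of error and reward within the permitted range.

Below, $C$ is an absolute constant and $C_\kappa$ is bounded by a fixed polynomial in $\kappa$. Their values may differ between statements.

### 3.2 Least Squares Formulation

Fix a precision $\epsilon>0$ and a mass tolerance $\delta\in(0,1]$. Our batch comes with a subset $H\subset S$ of *critical* candidates. For an oracle $\nu$, put

$$\bar\nu=\mathbb E[\nu\mid(Z_i)_{i\in H}],\qquad\theta=\frac{\delta}{2\kappa\sqrt{1+\operatorname{tr}T/\epsilon^2}},\qquad v_i=\bigl(1+\theta\operatorname{sign}g(x_i)\bigr)\bar\nu_i.$$

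Let $G=\sum_iq_i\rho_i|g(x_i)|$, replaced by $1$ if the sum vanishes. After querying $S$, we solve

$$\begin{aligned}\underset{u}{\text{minimize}}\quad&\frac{\|(u-v)(\phi)\|^2}{\epsilon^2}+\frac{|(u-v)(g)|^2}{\theta^2G^2}+\frac{|(u-v)(1)|^2}{\theta^2},\\ \text{subject to}\quad&u\ge0,\qquad u_i=0\text{ unless }i\in S\text{ and }Z_i=1.\end{aligned}\tag{2}$$

The three terms control the quadrature error, the reward and the total mass. The target $\bar\nu$ averages out every violation outside $H$. The small tilt from $\bar\nu$ to $v$ creates a reward surplus that covers the residual of (2).

### 3.3 Error Bounds

**Theorem 1.** *Suppose the $Z_i$ are independent. There are deterministic sets $H\subset S$ with*

$$\sum_{i\in S}q_i\le C_\kappa\bigl(\gamma(\epsilon)+\log(2/\delta)\bigr)\tag{3}$$

*such that, for every $\kappa$-oracle $\nu$, a solution $u$ of (2) satisfies*

$$\mathbb E\,u(g)\ge\mathbb E\,\nu(g),\tag{4}$$

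$$\mathbb E\operatorname{wce}(u)\le\mathbb E\operatorname{wce}(\bar\nu)+\epsilon\le\mathbb E\operatorname{wce}(\nu)+\epsilon,\tag{5}$$

*and $\mathbb E|u(1)-\bar\nu(1)|\le\delta$.*

The proof is in Appendix A. The left side of (3) is the expected number of feasible queries. Nothing is assumed about the kernel, the pool weights or the sign of $g$.

The deletion oracle has expected reward $\mu(gq)$ and expected error at most $\epsilon_{\rm vio}K_{\max}$. It therefore recovers (1), with $\epsilon$ in place of $2\epsilon_{\rm nys}+\epsilon_{\rm LP}$. The inverse-probability oracle gives more.

**Corollary 2.** *Suppose also that $q_i\ge p>0$ for all $i$. There are a batch $S$ of size $n\le C(\gamma(\epsilon)+\log(2/\delta))/p$, a subset $H\subset S$ and a reweighting $u$ with*

$$\mathbb E\,u(g)\ge\mu(g),\qquad\mathbb E\operatorname{wce}(u)\le\epsilon_HK_{\max}+\epsilon,\qquad\mathbb E|u(1)-1|\le\epsilon_H+\delta,$$

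*where*

$$\epsilon_H=\min\Bigl\{2\sum_{i\in H}\mu_i(1-q_i),\ \Bigl(\sum_{i\in H}\mu_i^2\frac{1-q_i}{q_i}\Bigr)^{1/2}\Bigr\}.$$

Only $|H|\le n$ candidates contribute to $\epsilon_H$, each with its weight in the pool. For $\mu_i=1/N$ and $q_i=p$, the coefficient $\epsilon_{\rm vio}$ in (1) is replaced by

$$\epsilon_H\le\frac1N\min\Bigl\{2n\epsilon_{\rm vio},\ \sqrt{n\epsilon_{\rm vio}/p}\Bigr\}.$$

For $g\ge0$, the reward guarantee also improves on $\mu(gq)$. If convex weights are required, divide $u$ by $u(1)$ whenever $u\ne0$. This changes $u$ by $|u(1)-1|$ in $\ell_1$, so it costs at most $(\epsilon_H+\delta)K_{\max}$ in expected error and $(\epsilon_H+\delta)\|g\|_\infty$ in expected reward.

### 3.4 Adaptive Batch Sizes

**Theorem 3.** *Let $\sigma_1\ge\dots\ge\sigma_D>0$, $0<\epsilon<\sqrt{\sigma_1}/4$ and $0<p<1$, and compute $\gamma(\epsilon)$ from this sequence. There are a pool and a kernel whose $j$-th eigenvalue is at most $\sigma_j$ (and zero for $j>D$), with $K_{\max}\max_i\mu_i$ arbitrarily small, for which the following holds. Under independent violations with $q_i=p$, every batch achieving $\mathbb E\operatorname{wce}(u)\le\epsilon$, even with signed weights, has size*

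$$n\ge\frac{\gamma(\epsilon)}{144\log(1/(1-p))}.$$

The proof is in Appendix B. Conversely, apply Corollary 2 with precision $\epsilon/2$ and $\delta=1$. It achieves error $\epsilon$ with $O(\gamma(\epsilon)/p)$ queries once $K_{\max}\max_i\mu_i$ is small enough. Hence, for such pools and $p\le0.99$, say, the minimax batch size is

$$n\asymp\gamma(\epsilon)/p$$

with absolute constants. Two standard cases follow.

| $\sigma_j$ | $\gamma(\epsilon)$ | Minimax expected error |
|---|---|---|
| $j^{-2s}$, $s>1/2$ | $\Theta(\epsilon^{-1/s})$ | $\Theta((pn)^{-s})$ |
| $\exp(-j^{1/d})$ | $\Theta(\log^{d+1}(1/\epsilon))$ | $\exp(-\Theta((pn)^{1/(d+1)}))$ |

Under polynomial decay, violations only replace $n$ by $pn$ in the optimal rate. Under exponential decay they change the exponent, since $\exp(-cn^{1/d})$ is attainable without them.

### 3.5 Dependent Violations

The bound (1) uses only the marginals of $Z$. An oracle inequality also holds in that generality, with a larger remainder.

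**Theorem 4.** *Let $Z$ have any joint law, and take $\rho=\mu$. For $n>0$, include each $i$ in $S$ with probability $\min(1,n\mu_i)$, independently of the other indices and of $Z$. For every $\kappa$-oracle $\nu$, $\epsilon>0$ and $\delta\in(0,1]$, there is a reweighting with $\mathbb E\,u(g)\ge\mathbb E\,\nu(g)-\delta\|g\|_\infty$ and*

$$\mathbb E\operatorname{wce}(u)\le\mathbb E\operatorname{wce}(\nu)+\epsilon+C_\kappa K_{\max}\frac{\sqrt{\gamma(\epsilon)+\log(2/\delta)}}{n}.$$

The proof is in Appendix C. If only the error matters, minimizing $\operatorname{wce}$ over nonnegative weights on the survivors attains this bound without knowledge of the law of $Z$.

### 3.6 The Role of the Assumptions

**Proposition 5.**

*(a) Let $K\equiv1$ and $q_i=p$. Convex weights fixed before querying have expected error $\epsilon_{\rm vio}K_{\max}$. If all the $Z_i$ are equal, no reweighting does better.*

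*(b) Let $\mu_i=1/N$, $k\le N$ and $k(1-p)\ge1$, with independent violations and $q_i=p$. For some kernel of rank $k$ with $K_{\max}=1$, every reweighting of the entire pool has expected error at least $\sqrt{k(1-p)/2}/N$.*

*(c) For every positive multiple $k$ of $4$, there is an instance of rank $k+1$ with $K_{\max}^2=2$, independent violations and $q_i\ge1/2$ with the following property. An oracle with unrestricted nonnegative weights has expected error at most $e^{-k/8}$. Every reweighting of a batch of size at most $e^{k/32}/2$ has expected error at least $1/(15\sqrt k)$.*

The proof is in Appendix D. By (a), improving the violation term requires both a change of weights and some assumption on dependence. By (b), a finite pool must leave a residual term. In (c), $\gamma(1/(30\sqrt k))=O(k\log k)$, so Theorem 1 is false without a range restriction.

## 4 Related Work

**Positive kernel quadrature.** Hayakawa et al. (2022) bound the squared error of convex rules by an eigenvalue tail, and Hayakawa (2026) studies convex reweighting of independent samples. The closest result is that of Neumayer et al. (2026). Without violations, their Theorem 1.4 attains the optimal squared error $m^{-1}\sum_{j>m}\sigma_j$ with $O(m)$ selected nodes. Their Theorem 1.3 uses $O(m\log m)$ independent nodes.

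When repeated draws of a candidate can be ignored, the latter theorem can be applied to the survivors. It then gives $(pn/\log(pn))^{-s}$, in probability, for $\sigma_j=j^{-2s}$. Our bound removes this logarithm and is minimax optimal in expectation for every spectrum. It also covers irreplaceable candidates, rewards and oracles. For Sobolev spaces, logarithm-free rates on random points with unrestricted weights are due to Krieg and Sonnleitner (2020). The tail part of Theorem 3 parallels the violation-free lower bounds of Krieg and Vybíral (2023).

**Lost observations.** Inverse-probability weights and range-restricted calibration come from survey sampling (Horvitz and Thompson, 1952; Deville and Särndal, 1992). Choosing a small set that competes with an oracle after random deletions is studied in combinatorial optimization (Goemans and Vondrák, 2006; Dughmi et al., 2023). Viewing a random set as a union of sparser ones, as in Lemma 7, follows Goemans and Vondrák.

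**Proof techniques.** The duality between positive rules and $L_1$ discretization goes back to Mhaskar et al. (2001). Our sampling scheme is related to Lewis-weight sampling (Talagrand, 1990; Cohen and Peng, 2015). We borrow leave-one-out leverage estimates and the shrinking of high-leverage vectors from Cohen et al. (2015), and symmetrization with an offset from Liang et al. (2015). Gaussian integration by parts for a Gibbs measure is standard (Chatterjee, 2005). The main new step is Lemma 6, which pairs each magnitude band of a test function with its own ridge parameter.

## 5 Discussion and Limitations

Under independent violations, the information gain determines the batch size that a given precision requires in the worst case. Problem (2) is a nonnegative least squares problem. The batch in Theorem 1, however, comes from a fixed-point argument, and we do not prove that it can be found in polynomial time. The constants are large, and we report no experiments. We do not claim optimality as $p\to1$. For very smooth kernels and negligible risk, (1) can be the better bound at a given batch size.

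# Appendix

## A Proof of Theorem 1 and Corollary 2

The pool is finite, so we may work in finite-dimensional spaces. We use two published inequalities.

**(BL)** (Brascamp and Lieb, 1976, Theorem 5.1.) Let $h$ have density proportional to $e^{-\alpha\|h\|^2/2}$ times a log-concave function. For every vector $a$ and $k\ge1$, the $k$-th absolute central moment of $\langle a,h\rangle$ is at most that of $\mathcal N(0,\|a\|^2/\alpha)$.

**(MZ)** (Meir and Zhang, 2003, Lemma 5.) Let $\zeta_i$ be independent uniform signs, $F$ an $L$-Lipschitz real function, and $\Psi,y_i$ bounded functions of $h$. Then

$$\mathbb E\sup_h\Bigl[\Psi(h)+\sum_i\zeta_iF(y_i(h))\Bigr]\le\mathbb E\sup_h\Bigl[\Psi(h)+L\sum_i\zeta_iy_i(h)\Bigr].$$

### A.1 The Distance from a Gaussian Sum to a Zonotope

Fix $\alpha>0$ and $\beta\in(0,1]$. For nonzero vectors $(a_i)_{i\in B}$, define $Au=\sum_{i\in B}u_ia_i$ and

$$M_B=AA^*,\qquad\mathcal Z_\beta=A\bigl([-\beta,\beta]^B\bigr),\qquad P_R=A^*(M_B+\alpha e^RI)^{-1}A.$$

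Throughout, $R$ ranges over $\{1,2,4,\dots\}$, and $\xi$ is a standard Gaussian vector in $\mathbb R^B$. Note that $0\preceq P_R\preceq I$.

**Lemma 6.**

$$\mathbb E\operatorname{dist}(A\xi,\mathcal Z_\beta)^2\le2\alpha|B|+\frac{2\alpha}\beta\sum_R\sum_{i\in B}e^{7R}\exp\Bigl(-\frac{\beta^2}{32(P_R)_{ii}}\Bigr).$$

*Proof.* **A Gibbs measure.** Assume $B\ne\emptyset$. Given $\xi$, draw $h$ from the span of the $a_i$ with density proportional to $e^{-U}$, where

$$U(h)=\tfrac\alpha2\|h\|^2+\beta\|y\|_1-\langle\xi,y\rangle,\qquad y=A^*h.$$

Integration by parts in $h$ shows that $\mathbb E[\nabla U\mid\xi]=0$ and that $\mathbb E[\langle h,\nabla U\rangle\mid\xi]$ equals the dimension of the span. The first identity reads

$$\alpha\,\mathbb E[h\mid\xi]=A\xi-\beta A\,\mathbb E[\operatorname{sign}y\mid\xi],$$

and the subtracted vector lies in $\mathcal Z_\beta$. Together with (BL), this also shows that $h$ has all moments. Writing $V=\mathbb E\langle\xi,y\rangle$, the two identities give

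$$\mathbb E\operatorname{dist}(A\xi,\mathcal Z_\beta)^2\le\alpha^2\,\mathbb E\|h\|^2,\qquad\alpha\,\mathbb E\|h\|^2+\beta\,\mathbb E\|y\|_1\le|B|+V.\tag{6}$$

It remains to bound $V$.

Let $h'$ be a conditionally independent copy of $h$, and put $y'=A^*h'$ and $z=y-y'$. For a Lipschitz map $F:\mathbb R^B\to\mathbb R^B$, we have $\partial_{\xi_j}\mathbb E[F_j(y)\mid\xi]=\operatorname{Cov}(F_j(y),y_j\mid\xi)$. Gaussian integration by parts therefore gives

$$2\,\mathbb E\langle\xi,F(y)\rangle=\mathbb E\langle F(y)-F(y'),z\rangle.\tag{7}$$

In particular, $2V=\mathbb E\|z\|^2$.

**Magnitude bands.** Set $t_1=0$ and $t_R=2R^2e^{2R}/\beta$ for $R\ge2$. Let $\operatorname{clip}_t$ be projection onto $[-t,t]$, and apply $\chi_R=\operatorname{clip}_{t_{2R}}-\operatorname{clip}_{t_R}$ coordinatewise. These functions are odd and nondecreasing, and they sum to the identity. Put

$$z_R=\chi_R(y)-\chi_R(y'),\qquad r_R=(I-P_R)z.$$

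Then $\sum_R\|\chi_R(y)\|_1=\|y\|_1$ and $\sum_R|z_{R,i}|=|z_i|$, which justifies the interchanges of sums and expectations below. Moreover, $z_{R,i}=0$ outside the event $E_{R,i}=\{\max(|y_i|,|y_i'|)\ge t_R\}$. Hence

$$\sum_R\langle z_R,r_R\rangle\le\sum_i|z_i|\sup_R\bigl(|r_{R,i}|\mathbf 1_{E_{R,i}}\bigr)\le\tfrac12\|z\|^2+\tfrac12\sum_{R,i}r_{R,i}^2\mathbf 1_{E_{R,i}}.$$

Insert this into $\|z\|^2=\sum_R\langle P_Rz_R,z\rangle+\sum_R\langle z_R,r_R\rangle$, and apply (7) with $F=P_R\chi_R$. We obtain

$$V\le2\sum_R\mathbb E\langle P_R\xi,\chi_R(y)\rangle+\tfrac12\sum_{R,i}\mathbb E\bigl[r_{R,i}^2\mathbf 1_{E_{R,i}}\bigr].\tag{8}$$

**The first term.** The variable $X=(P_R\xi)_i$ is a centered Gaussian with variance at most $(P_R)_{ii}\le1$. Thus

$$\mathbb E\bigl[|X|\mathbf 1_{|X|>\beta/4}\bigr]\le\exp\bigl(-\beta^2/(32(P_R)_{ii})\bigr).$$

Also $|\chi_R|\le t_{2R}\le e^{7R}/\beta$. Splitting according to whether $|X|\le\beta/4$ bounds the first term of (8) by

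$$\frac\beta2\mathbb E\|y\|_1+\frac2\beta\sum_{R,i}e^{7R}\exp\Bigl(-\frac{\beta^2}{32(P_R)_{ii}}\Bigr).$$

**The second term.** We have $r_{R,i}=\langle A(I-P_R)e_i,h-h'\rangle$. With $c=\alpha e^R$, the operator $A(I-P_R)=c(M_B+cI)^{-1}A$ has norm at most $\sqrt c/2$. By (BL),

$$\mathbb Er_{R,i}^2\le e^R/2,\qquad\mathbb Er_{R,i}^4\le12(e^R/4)^2\le e^{2R}.$$

We use the first bound for $R=1$. For $R\ge2$,

$$r_{R,i}^2\mathbf 1_{E_{R,i}}\le Re^{2R}\,\frac{|y_i|+|y_i'|}{t_R}+\frac{r_{R,i}^4}{4Re^{2R}},$$

whose expectation is at most $(\beta\,\mathbb E|y_i|+1/4)/R$. Since $\sum_{R\ge2}1/R=1$ and $e/4+1/8<1$, the second term of (8) is at most $\frac\beta2\mathbb E\|y\|_1+|B|$.

Substituting both bounds into (6) cancels $\beta\,\mathbb E\|y\|_1$ and proves the lemma. ∎

### A.2 Leverage in a Random Subset

Let $a_1,\dots,a_N$ be nonzero. Let $B$ contain each $i$ independently with probability $\pi_i$, and let $B^R$ do so with probability $\pi_i/R$. Define

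$$X_{i,R}=\Bigl\langle a_i,\bigl(M_{B^R\setminus\{i\}}+\tfrac{\alpha e^R}{R}I\bigr)^{-1}a_i\Bigr\rangle,\qquad\tau_i=\sum_R\mathbb E\frac{X_{i,R}}{1+X_{i,R}}.$$

**Lemma 7.**

*(a) $\sum_i\pi_i\tau_i\le2\log\det(I+\mathbb EM_B/\alpha)$.*

*(b) If $\tau_i\le e^{-25}\beta^2$ for all $i$, then $\mathbb E\operatorname{dist}(A\xi,\mathcal Z_\beta)^2\le5\alpha\beta^{-1}\sum_i\pi_i$.*

*Proof.* (a) Put $\bar M=\mathbb EM_B$ and $d(t)=\operatorname{tr}\bar M(\bar M+\alpha e^tI)^{-1}$. The Sherman–Morrison formula and concavity of $M\mapsto\operatorname{tr}M(M+cI)^{-1}$ give

$$\sum_i\frac{\pi_i}R\,\mathbb E\frac{X_{i,R}}{1+X_{i,R}}=\mathbb E\operatorname{tr}M_{B^R}\bigl(M_{B^R}+\tfrac{\alpha e^R}RI\bigr)^{-1}\le d(R).$$

Since $d$ is decreasing, $\sum_RR\,d(R)\le2\int_0^\infty d(t)\,dt=2\log\det(I+\bar M/\alpha)$.

(b) Fix $i$ and $R$, and let $x=\beta^2/512$. Assign each element of $B\setminus\{i\}$ independently and uniformly to one of $R$ classes. Each class has the law of $B^R\setminus\{i\}$. Call a class *bad* if its value of $X_{i,R}$ exceeds $x$. By Markov's inequality, this has probability at most $2\tau_i/x\le e^{-18}$.

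Any $k$ specified classes are all bad with probability at most $e^{-18k}$. To see this, take one index $j$ at a time and replace its mutually exclusive class memberships by independent ones of probability $\pi_j/R$. Adding an element to a class can only decrease $X_{i,R}$. So, given the other indices, each badness event is either already decided or says that $j$ is absent from that class. If $l$ events are of the second kind, their joint probability rises from $1-l\pi_j/R$ to $(1-\pi_j/R)^l$. After all replacements, the classes are independent.

Consequently, more than $R/2$ classes are bad with probability at most $2^Re^{-9R}\le e^{-8R}$. This event is independent of whether $i\in B$.

Each good class $Q$ satisfies $a_i\otimes a_i\preceq x(M_Q+\alpha e^RI/R)$. If $i\in B$ and at least $R/2$ classes are good, summing over them gives $(P_R)_{ii}\le2x/R=\beta^2/(256R)$. Therefore

$$\mathbb E\Bigl[\mathbf 1_{i\in B}\exp\Bigl(-\frac{\beta^2}{32(P_R)_{ii}}\Bigr)\Bigr]\le2\pi_ie^{-8R}.$$

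Lemma 6 and $\sum_Re^{-R}<0.53$ complete the proof. ∎

### A.3 Choosing the Sampling Probabilities

**Lemma 8.** *Let $\psi_i$ be nonzero vectors, and let $m_i>0$, $c_i\in(0,1]$, $n>0$ and $\kappa\ge1$. Put $L=\log\det(I+\sum_im_i\psi_i\otimes\psi_i)$. There are numbers $s_i\ge nm_i$ with the following properties. Define*

$$\pi_i=\min(c_i,s_i),\qquad H=\{i:s_i>c_i\},\qquad J=\{i:s_i>nm_i\}.$$

*Let $B$ contain each $i$ independently with probability $\pi_i$, and let $B_i$ be its indicators. Set $b_i=m_iB_i/\pi_i$ on $H$ and $b_i=m_i$ elsewhere, and let*

$$\Delta=\sup_{b/\kappa\le v\le\kappa b}\operatorname{dist}\Bigl(\sum_iv_i\psi_i,\ \operatorname{cone}\{\psi_i:i\in B\}\Bigr).$$

*Then*

$$\sum_{i\in J}\pi_i\le C_\kappa L,\qquad\mathbb E\Delta\le\frac1{10\kappa}\Bigl(\frac1n\sum_i\pi_i\Bigr)^{1/2}.$$

*Proof.* Set

$$\beta=\frac1{6\kappa^2},\quad\eta=e^{-25}\beta^2,\quad\lambda=(280\kappa^3)^{-2},\quad\alpha=\frac\lambda n,\quad a_i=\frac{m_i\psi_i}{s_i}.$$

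**A fixed point.** We have $X_{i,R}\le Re^{-R}\|a_i\|^2/\alpha$. Hence the series defining $\tau_i$ converges uniformly for $s\ge nm$, so $\tau_i$ is continuous in $s$, and $\tau_i\le\|a_i\|^2/\alpha$. Choose $\bar s>\max_inm_i$ so large that $s_i=\bar s$ forces $\tau_i<\eta$.

Apply Brouwer's theorem to the map that projects $(s_i+\tau_i(s)-\eta)_i$ onto $\prod_i[nm_i,\bar s]$. At a fixed point, $\tau_i\le\eta$ for every $i$, with equality on $J$.

Since $\pi_i\le s_i$ and $s_i\ge nm_i$, we have $\mathbb EM_B\preceq n^{-1}\sum_im_i\psi_i\otimes\psi_i$. Lemma 7(a) gives $\eta\sum_J\pi_i\le2L/\lambda$, which is the first claim.

**Duality.** Write $h_i=\langle h,\psi_i\rangle$ and $w_i=m_i/\pi_i$. The distance from a vector $z$ to the cone is the supremum of $\langle h,z\rangle$ over $\|h\|\le1$ with $h_i\le0$ on $B$. Let $F(t)=2\kappa t_+-|t|/(2\kappa)$, which is positively homogeneous and $2\kappa$-Lipschitz. For such $h$ and any admissible $v$,

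$$\begin{aligned}\sum_iv_ih_i&\le\sum_ib_i\bigl(2\kappa(h_i)_+-|h_i|/\kappa\bigr)\\&=\sum_i(b_i-w_iB_i)F(h_i)-\frac1{2\kappa}\sum_i(b_i+w_iB_i)|h_i|.\end{aligned}$$

The equality uses $B_i(h_i)_+=0$. Thus $\Delta$ is at most the supremum of the last expression over the whole unit ball.

**Symmetrization.** Let $B'$ agree with $B$ on $H$ and be an independent copy elsewhere. Then $b_i=\mathbb E[w_iB_i'\mid B]$, so Jensen's inequality lets us replace $b_i$ by $w_iB_i'$ in the expected supremum. The terms $w_i(B_i'-B_i)F(h_i)$ vanish on $H$.

For $i\notin H$, exchanging $B_i$ and $B_i'$ preserves both the joint law and the second sum. We may therefore insert independent signs $\zeta_i$ and split the supremum:

$$\mathbb E\Delta\le2\,\mathbb E\sup_{\|h\|\le1}\Bigl[\sum_{i\in B\setminus H}\zeta_iF(w_ih_i)-\frac1{2\kappa}\sum_{i\in B}w_i|h_i|\Bigr].$$

Always $w_i|h_i|\ge|\langle h,a_i\rangle|$, and $w_ih_i=\langle h,a_i\rangle$ outside $H$. Apply (MZ), and use that $\mathcal Z_t$ has support function $t\sum_{i\in B}|\langle h,a_i\rangle|$. This gives

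$$\mathbb E\Delta\le4\kappa\,\mathbb E\operatorname{dist}\Bigl(\sum_{i\in B\setminus H}\zeta_ia_i,\ \mathcal Z_{1/(4\kappa^2)}\Bigr).$$

Take $\zeta_i=\operatorname{sign}\xi_i$. The sum is the conditional expectation of $\sqrt{\pi/2}\,A\xi$ given $B$ and $(\zeta_i)_{i\in B\setminus H}$. Since $\beta\le\sqrt{2/\pi}/(4\kappa^2)$, Jensen's inequality and Lemma 7(b) yield

$$\mathbb E\Delta\le4\kappa\sqrt{\pi/2}\;\mathbb E\operatorname{dist}(A\xi,\mathcal Z_\beta)\le28\kappa^2\Bigl(\alpha\sum_i\pi_i\Bigr)^{1/2}.$$

By the choice of $\alpha$, this is the second claim. ∎

### A.4 Completing the Proofs

*Proof of Theorem 1.* Candidates with $q_i=0$ almost surely receive no weight from the oracle, so we omit them from the construction. If none remain, take $S=\emptyset$. Otherwise put

$$\omega_i=\frac{1+|g(x_i)|/G}2,\qquad m_i=q_i\rho_i\omega_i,\qquad\psi_i=\frac1{\omega_i}\Bigl(\frac{\phi_i}\epsilon,\frac{g(x_i)}{\theta G},\frac1\theta\Bigr).$$

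Then $\sum_im_i\le1$. The three diagonal blocks of $\sum_im_i\psi_i\otimes\psi_i$ are at most $2T/\epsilon^2$, $2/\theta^2$ and $2/\theta^2$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Since $\log(1+\operatorname{tr}T/\epsilon^2)\le\gamma(\epsilon)$,

$$L\le2\gamma(\epsilon)+2\log(1+2/\theta^2)\le4\gamma(\epsilon)+2\log(12\kappa^2/\delta^2).$$

**The batch.** Apply Lemma 8 with $2\kappa$ in place of $\kappa$, with $c_i=q_i$, and with $n=C_{2\kappa}L$, where $C_{2\kappa}$ is the constant of that lemma. Outside $J$ we have $\pi_i\le nm_i$, so $\sum_i\pi_i\le2n$.

Include each $i$ in $S$ with probability $\pi_i/q_i$, independently of everything else. Then $H\subset S$, and the feasible part of $S$ has the law of $B$. Moreover,

$$\mathbb E\sum_{i\in S}q_i\le2n,\qquad\mathbb E\Delta\le\frac{\sqrt2}{20\kappa}.$$

By Markov's inequality, some realization of $S$ has both $\sum_Sq_i\le6n$ and $\mathbb E[\Delta\mid S]\le1/(2\kappa)$. Fix this realization. It satisfies (3) and does not depend on the oracle.

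**The weights.** By independence, $(\omega_i\bar\nu_i)_i$ lies between $b/\kappa$ and $\kappa b$. As $\theta\le1/2$, the vector $(\omega_iv_i)_i$, with $v$ from Section 3.2, lies between $b/(2\kappa)$ and $2\kappa b$. The optimal value of (2) is therefore at most $\Delta^2$, and

$$\mathbb E\|(u-v)(\phi)\|\le\frac\epsilon2,\qquad\mathbb E|(u-v)(g)|\le\frac{\theta G}{2\kappa},\qquad\mathbb E|(u-v)(1)|\le\frac\delta2.$$

Since $\mathbb E\bar\nu_i\le\kappa\mu_i$,

$$\mathbb E\|(v-\bar\nu)(\phi)\|\le\theta\kappa\sqrt{\operatorname{tr}T}\le\frac\epsilon2,\qquad\mathbb E|(v-\bar\nu)(1)|\le\theta\kappa\le\frac\delta2.$$

These estimates prove the mass bound and the first inequality in (5). The second is Jensen's inequality.

If $\sum_iq_i\rho_i|g(x_i)|=0$, both sides of (4) vanish. Otherwise,

$$\mathbb E\,v(g)=\mathbb E\,\nu(g)+\theta\,\mathbb E\,\nu(|g|)\ge\mathbb E\,\nu(g)+\theta G/\kappa,$$

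and (4) follows. ∎

*Proof of Corollary 2.* Take $\kappa=1$ and $\rho_i=\mu_i/q_i$. Then $\mathbb E\,\nu(g)=\mu(g)$ and $p|S|\le\sum_Sq_i$. The difference $\bar\nu_i-\mu_i$ equals $\mu_i(Z_i/q_i-1)$ on $H$ and zero elsewhere. The variables $Z_i/q_i-1$ are independent and centered, with first absolute moment $2(1-q_i)$ and variance $(1-q_i)/q_i$. The triangle and Cauchy–Schwarz inequalities give $\mathbb E\operatorname{wce}(\bar\nu)\le\epsilon_HK_{\max}$ and $\mathbb E|\bar\nu(1)-1|\le\epsilon_H$. Now apply Theorem 1. ∎

## B Proof of Theorem 3

We specify kernels by their feature vectors. A *cell* is a set of candidates sharing one feature vector. Dividing a cell among more candidates makes their weights arbitrarily small without changing $T$ or $K_{\max}$.

Let $k\ge1$ be the number of $j$ with $\sigma_j>4\epsilon^2$. Either the terms with $j\le k$ or those with $j>k$ contribute at least half of $\gamma(\epsilon)$.

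**Large eigenvalues.** In the first case, take $k$ cells of mass $1/k$ with features $\sqrt{k\sigma_j}\,e_j$. The eigenvalues are $\sigma_1,\dots,\sigma_k$. If cell $j$ receives $n_j$ queries, it has no survivor with probability $(1-p)^{n_j}$. The error in coordinate $j$ is then $\sqrt{\sigma_j/k}$. By $\|\cdot\|_2\ge k^{-1/2}\|\cdot\|_1$ and the arithmetic–geometric mean inequality,

$$\epsilon\ge\frac1k\sum_{j\le k}\sqrt{\sigma_j}\,(1-p)^{n_j}\ge\Bigl(\prod_{j\le k}\sigma_j\Bigr)^{1/(2k)}(1-p)^{n/k}.$$

Hence

$$n\log\frac1{1-p}\ge\frac12\sum_{j\le k}\log\frac{\sigma_j}{\epsilon^2}\ge\frac14\sum_{j\le k}\log\Bigl(1+\frac{\sigma_j}{\epsilon^2}\Bigr)\ge\frac{\gamma(\epsilon)}8.$$

**Small eigenvalues.** In the second case, $t=\sum_{j>k}\sigma_j\ge\epsilon^2\gamma(\epsilon)/2$. For $j>k$, give cell $j$ the mass $m_j=\sigma_j/t$ and the feature $(\sqrt{\sigma_1},\sqrt t\,(e_j-m))$. Then

$$T=\sigma_1\oplus t(\operatorname{diag}m-mm^\top)\preceq\sigma_1\oplus\operatorname{diag}(\sigma_j)_{j>k},$$

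so the eigenvalue condition holds. Also $t\|m\|^2\le4\epsilon^2$.

Let a rule have cell weights $w$, with $W=\sum_jw_j$. Its squared error is $\sigma_1(W-1)^2+t\|w-Wm\|^2$. An empty batch has error $\sqrt{\sigma_1}>\epsilon$, so $n\ge1$. With probability at least $1/2$, at most $2pn$ queries survive, and then $\|w\|\ge|W|/\sqrt{2pn}$. Treating $|W|\le1/2$ and $|W|>1/2$ separately gives

$$\epsilon\ge\frac14\min\Bigl\{\sqrt{\sigma_1},\ \sqrt{t/(2pn)}-2\epsilon\Bigr\}.$$

Since $\sqrt{\sigma_1}>4\epsilon$, it follows that $pn\ge t/(72\epsilon^2)\ge\gamma(\epsilon)/144$. Finally, $p\le\log(1/(1-p))$. ∎

## C Proof of Theorem 4

Condition on $Z$. If no candidate is feasible, take $u=\nu=0$. Otherwise apply Lemma 8 to the feasible candidates with

$$m_i=\mu_i,\qquad c_i=\min(1,n\mu_i),\qquad\psi_i=\Bigl(\frac{\phi_i}\epsilon,\frac{g(x_i)}{\delta\|g\|_\infty},1\Bigr),$$

omitting the middle coordinate if $g=0$. Then $L\le\gamma(\epsilon)+2\log(2/\delta)$ and $\pi_i=c_i$. Thus the feasible part of $S$ has the law of $B$, and $\mathbb E\Delta\le1$.

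Set $v_i=\nu_iB_i/\pi_i$ on $H$ and $v_i=\nu_i$ elsewhere. This vector is admissible in Lemma 8 and has mean $\nu$. Every $i\in H$ with $\pi_i<1$ belongs to $J$ and has $\pi_i=n\mu_i$. Therefore

$$\mathbb E\|(v-\nu)(\phi)\|^2=\sum_{i\in H}\nu_i^2\|\phi_i\|^2\frac{1-\pi_i}{\pi_i}\le\frac{\kappa^2K_{\max}^2}{n^2}\sum_{i\in J}\pi_i\le\frac{\kappa^2C_\kappa K_{\max}^2L}{n^2}.$$

Projecting $\sum_iv_i\psi_i$ onto the cone gives weights $u'\ge0$ on $B$ with $\mathbb E\|(u'-v)(\phi)\|\le\epsilon$ and $\mathbb E|(u'-v)(g)|\le\delta\|g\|_\infty$. After averaging over $Z$, both claims hold for $u'$.

The vector $u'$ may depend on unobserved coordinates of $Z$, so take $u=\mathbb E[u'\mid S,(Z_i)_{i\in S}]$. This is a reweighting with the same expected reward. By convexity, its expected error is no larger. ∎

## D Proof of Proposition 5

(a) For fixed convex weights, the error equals the deleted mass, whose mean is $1-p$. If all the $Z_i$ are equal, nothing survives with probability $1-p$, and the error is then $1$.

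(b) Give $k$ candidates orthonormal features and the others the zero feature. If $X$ of those $k$ are infeasible, the error is at least $\sqrt X/N$. Here $\mathbb EX=k(1-p)\ge1$ and $\mathbb EX^2\le2(\mathbb EX)^2$. Hölder's inequality gives

$$\mathbb E\sqrt X\ge\frac{(\mathbb EX)^{3/2}}{(\mathbb EX^2)^{1/2}}\ge\sqrt{\mathbb EX/2}.$$

(c) Use $K(x,x')=1+\langle x,x'\rangle$ on $\mathbb R^k$. Spread half of the mass uniformly over $e_1,\dots,e_k$, each feasible with probability $1/2$. Spread the other half uniformly over the points

$$x_U=-\frac4k\sum_{i\in U}e_i,\qquad|U|=k/4,$$

which are always feasible. The pool has mean zero.

By Hoeffding's inequality, at least $k/4$ of the $e_i$ are feasible, except with probability at most $e^{-k/8}$. The oracle then picks a set $U$ of $k/4$ feasible indices. It puts weight $1/2$ on $x_U$ and $2/k$ on each $e_i$ with $i\in U$, which is exact. Otherwise it uses the zero rule, whose error is $1$.

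Now fix a batch of size at most $e^{k/32}/2$. A given $U$ contains fewer than $k/16$ infeasible indices with probability at most $e^{-k/32}$. So, with probability at least $1/2$, every queried $x_U$ has at least $k/16$ infeasible indices in $U$.

On this event, set $h_i=1$ for feasible $e_i$ and $h_i=-7$ otherwise. The function $f(x)=\langle h,x\rangle-1$ is nonnegative on all surviving queries. Since $\mu(f)=-1$ and $\|f\|^2\le50k$, every reweighting has error at least $1/\sqrt{50k}$. Its expected error is therefore at least $1/(15\sqrt k)$. ∎
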